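\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}

\title{The Impact of Batch Learning in Stochastic Bandits:\\ A Short Proof by Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a theorem of Provodin, Gajane, Pechenizkiy and Kaptein on batched bandits. Under two assumptions on a policy $\pi$, it places the regret over $M$ batches of size $b>1$ between two online regrets: $R_n(\pi)<R_n(\pi^b)\le bR_M(\pi)$, where $n=bM$. The original argument treats two arms and leaves more arms open. We prove the two-armed theorem by a single induction, with no auxiliary lemma. We then show that the statement for three or more arms is false: either inequality can fail. Our proof does cover any number of arms under one further condition, which is automatic for two.
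\end{abstract}

\section{Introduction}

\textbf{Background and motivation.} A bandit policy designed for immediate feedback must often run on feedback that arrives in groups. One line of research designs algorithms for this situation, with batches chosen by the learner \citep{perchet,gao} or imposed from outside \citep{qiao}. Another handles late feedback by running several copies of an online algorithm (see, e.g., \citealp{joulani}). \citet{source} ask what happens to a single given policy when it is updated only once every $b$ rounds. Their Theorem~3.1 says that, under two assumptions, the regret increases, but to at most $b$ times the online regret over a horizon $b$ times shorter.

That theorem does not mention the number of arms $K$, but its proof is given only for $K=2$. \citet{followup} restate it with the hypothesis $K=2$ and essentially the same argument; their result for $K>2$ concerns a modified policy and a worst-case notion of regret. We know of no other proof. The existing argument first establishes a two-part lemma on time-averaged decision rules. It then alternates between comparing these averages inside a batch and comparing expected pull counts between batches. Both comparisons have gaps, described in Section~\ref{sec:examples}.

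\textbf{Main contribution.} We give a short and complete proof of the two-armed theorem. When the agents being compared share their random numbers, their counts of optimal pulls are ordered on every sample path. Both bounds follow from this one fact, without averaged decision rules or a separate treatment of batch boundaries. We do not prove the unrestricted statement for $K\ge3$, because it is false (Proposition~\ref{prop:three}). Instead we give a condition under which it holds for every $K$.

The ``short'' agent that represents $bR_M(\pi)$ is due to \citet{source}. Comparing processes through an ordered construction on one probability space is the classical method of \citet{obrien} and \citet{kko}. We carry out the construction directly and use no result from these papers.

\section{Problem formulation}

There are $K$ arms and $n$ rounds. Arm $a$ yields independent rewards from a fixed distribution $P_a$ with finite mean $\mu_a$, and $\mu^*=\max_a\mu_a$. An agent that collects rewards $X_1,X_2,\dots$ has regret $R_m=m\mu^*-\E\sum_{t=1}^mX_t$ after $m$ rounds.

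\subsection{Batch policies, performance, and regret}

A \emph{history} $h$ is a sequence of $|h|<n$ observed action--reward pairs. A \emph{policy} $\pi$ measurably assigns to each history a distribution $\pi(\cdot\,|\,h)$ over arms. The expected regret of one draw from this distribution is
\[
g(h)=\sum_{a}(\mu^*-\mu_a)\,\pi(a\,|\,h).
\]
Hence an agent that holds the history $h_t$ in round $t$, and draws its action from $\pi(\cdot\,|\,h_t)$, has regret
\begin{equation}\label{eq:regret}
R_m=\sum_{t=1}^m\E\,g(h_t).
\end{equation}

Let $n=bM$, and split the rounds into $M$ consecutive batches of size $b$. The \emph{online} agent holds its observations from all earlier rounds, and its regret is $R_m(\pi)$. The \emph{batch} agent holds its observations from all completed batches, and its regret is $R_m(\pi^b)$. As in \citet{source}, the decision rule changes only when the history does.

\subsection{Additional assumptions}\label{sec:assumptions}

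Write $\sigma_a^2(h)$ for the variance of the estimate of $\mu_a$ based on $h$. In our notation, the hypotheses of \citet{source} are the following.

\begin{assumption}\label{as:var}
If $\sigma_a^2(h)\le\sigma_a^2(h')$ for every optimal arm $a$, then $g(h)\le g(h')$.
\end{assumption}

\begin{assumption}\label{as:avg}
The sequence $R_m(\pi)/m$, $1\le m\le n$, is strictly decreasing.
\end{assumption}

We read Assumption~\ref{as:var} as Step~2 of the original proof does, in two respects. First, the variance is taken there to be inversely proportional to the number of rewards received from the arm. We need only that it is a nonincreasing function of this number. Second, $h$ and $h'$ may contain different numbers of observations. The original notation gives them the same time index, but the assumption is applied to histories containing $(j-1)b$ and $j-1$ rewards. Section~\ref{sec:examples} shows that the theorem is false without such comparisons.

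Suppose that arm $1$ is the only optimal arm, and let $N(h)$ count its occurrences in $h$. Assumption~\ref{as:var} then gives
\begin{equation}\label{eq:count}
N(h)\ge N(h')\quad\Longrightarrow\quad g(h)\le g(h').
\end{equation}
This is all we use of it. \citet{followup} also state the assumption in terms of counts.

\section{Lower and upper bounds}

The first assertion below is the two-armed theorem of \citet{source,followup}. The second comes from the same proof.

\begin{theorem}\label{thm:main}
Let $n=bM$ with $b>1$, and let $\pi$ satisfy Assumptions~\ref{as:var} and~\ref{as:avg}. If $K=2$, then
\begin{equation}\label{eq:main}
R_n(\pi)<R_n(\pi^b)\le b\,R_M(\pi).
\end{equation}
The same holds for any $K$, provided that arm $1$ is the only optimal arm and
\begin{equation}\label{eq:prob}
N(h)\ge N(h')\quad\Longrightarrow\quad\pi(1\,|\,h)\ge\pi(1\,|\,h').
\end{equation}
\end{theorem}

Beyond two arms, condition \eqref{eq:prob} cannot simply be dropped.

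\begin{proposition}\label{prop:three}
Let $K\ge3$ and $b>1$. There is an environment with a unique optimal arm in which, for all large $M$, each inequality in \eqref{eq:main} fails for some policy satisfying Assumptions~\ref{as:var} and~\ref{as:avg}.
\end{proposition}

\section{Regret analysis}

\subsection{Sketch of the proof}

The three quantities in \eqref{eq:main} are the regrets of three agents that apply $\pi$ to nested sets of past rounds. Give them the same random numbers. An agent that has seen at least as many optimal pulls as another then plays the optimal arm whenever the other does. If it also sees every round that the other sees, it can never fall behind.

\subsection{Proof of Theorem \ref{thm:main}}

If $K=2$, Assumption~\ref{as:avg} rules out equal means, so label the arms with $\mu_1>\mu_2$. Then $g(h)=(\mu_1-\mu_2)(1-\pi(1\,|\,h))$, and \eqref{eq:count} is exactly \eqref{eq:prob}. Thus \eqref{eq:count} and \eqref{eq:prob} hold in both cases of the theorem.

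\medskip\noindent
\textbf{Step 1 (Three agents).} In round $t$, each agent applies $\pi$ to its own observations from the following rounds:
\begin{center}
\begin{tabular}{lccl}
\toprule
Agent & History & Action & Rounds included\\
\midrule
online & $h_t$ & $A_t$ & all rounds before $t$\\
batch & $h^b_t$ & $A^b_t$ & all rounds of earlier batches\\
short & $h'_t$ & $A'_t$ & the first round of each earlier batch\\
\bottomrule
\end{tabular}
\end{center}
On the first rounds of the batches, the short agent performs an ordinary $M$-round run of $\pi$. Its history is constant within each batch, so by \eqref{eq:regret} its total regret is $bR_M(\pi)$.

Take mutually independent variables $U_t\sim\mathrm{Unif}(0,1)$ and $Y_{t,a}\sim P_a$, shared by the agents. In round $t$, an agent holding $h$ plays the least $a$ with $U_t\le\sum_{i\le a}\pi(i\,|\,h)$ and earns $Y_{t,a}$. Histories depend only on earlier rounds, so each agent has its intended law. An agent plays arm $1$ exactly when $U_t\le\pi(1\,|\,h)$.

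\medskip\noindent
\textbf{Step 2 (Ordered counts).} We claim that, for every $t$,
\begin{equation}\label{eq:order}
N(h_t)\ge N(h^b_t)\ge N(h'_t).
\end{equation}
For $t=1$ all counts are zero. If \eqref{eq:order} holds in every round $s<t$, then \eqref{eq:prob} and the shared $U_s$ give
\[
\I\{A_s=1\}\ge\I\{A^b_s=1\}\ge\I\{A'_s=1\}\qquad\text{for all }s<t.
\]
Sum each indicator over the rounds included in its agent's history at time $t$. Each set of rounds in the table contains the next, so we obtain \eqref{eq:order} for $t$.

\medskip\noindent
\textbf{Step 3 (Ordered regrets).} By \eqref{eq:count} and \eqref{eq:order}, $g(h_t)\le g(h^b_t)\le g(h'_t)$. Taking expectations and summing over $t$ gives $R_n(\pi)\le R_n(\pi^b)\le bR_M(\pi)$. The first inequality is strict because of round $2$. Indeed, $h^b_2$ is empty since $b>1$, so Assumption~\ref{as:avg} yields
\[
\E\,g(h_2)=R_2(\pi)-R_1(\pi)<R_1(\pi)=g(\emptyset)=g(h^b_2).
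\]
This proves \eqref{eq:main}. \qed

\section{Analysis of counterexamples}\label{sec:examples}

The examples in this section mark the limits of the theorem and play no part in its proof.

\medskip\noindent
\textbf{Three or more arms.} With a third arm, two decision rules can have equal regret and yet try the optimal arm with different probabilities. Assumption~\ref{as:var} cannot tell them apart.

\begin{proof}[Proof of Proposition \ref{prop:three}]
Take unit-variance Gaussian arms with means $2,1,0,\dots,0$, so that $\sigma_1^2(h)=1/N(h)$, with $1/0=\infty$. Choose $q_0,q_1,\ldots\in[0,\frac12]$ with $q_0>0$. If $N(h)\ge1$, let $\pi$ play arm $1$. Otherwise, let it play arms $1,2,3$ with probabilities $q_{|h|}$, $1-2q_{|h|}$, $q_{|h|}$. Then $g(h)=\I\{N(h)=0\}$, so Assumption~\ref{as:var} holds. For a round $t$ in batch $j$,
\[
\E\,g(h_t)=\prod_{\ell=0}^{t-2}(1-q_\ell),
\qquad
\E\,g(h^b_t)=\prod_{i=0}^{j-2}(1-q_{ib})^b.
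\]
The first sequence is nonincreasing and drops strictly at $t=2$. Every term after the first is therefore below the average of its predecessors, which gives Assumption~\ref{as:avg}.

For the lower bound, take $q_0=\frac12$ and all other $q_\ell=0$. Then
\[
R_n(\pi)=\frac{n+1}{2},\qquad R_n(\pi^b)=b+(n-b)2^{-b}.
\]
Since $2^{-b}<\frac12$, we have $R_n(\pi^b)<R_n(\pi)$ for all large $M$.

For the upper bound, take $q_0=\frac1{2b}$, $q_1=\frac12$ and all other $q_\ell=0$. With $x=1-\frac1{2b}$ and $M\ge2$,
\[
bR_M(\pi)=b\Bigl(1+x+(M-2)\frac x2\Bigr),\qquad
R_n(\pi^b)=b\bigl(1+(M-1)x^b\bigr).
\]
Bernoulli's inequality gives $x^{b-1}\ge1-\frac{b-1}{2b}>\frac12$, so $x^b>x/2$. Hence $R_n(\pi^b)>bR_M(\pi)$ for all large $M$.
\end{proof}

For $b=2$, the first policy has batch regret $3$ and online regret $7/2$ at $n=6$. The second has batch regret $43/8$ at $n=8$, while $2R_4(\pi)=5$.

\medskip\noindent
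\textbf{Histories of equal length.} If Assumption~\ref{as:var} were required only when $|h|=|h'|$, both bounds would fail even for two arms. Take $\mu_1-\mu_2=1$, $b=2$ and $n=4$, and let $\pi$ play arm $2$ with probability $r_{|h|+1}$. The weakened assumption holds because $g(h)$ depends only on $|h|$. Moreover, $R_m(\pi)=r_1+\dots+r_m$ and $R_4(\pi^b)=2(r_1+r_3)$. Both rows below satisfy Assumption~\ref{as:avg}, and each violates one bound.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ccccc}
\toprule
$(r_1,r_2,r_3,r_4)$ & $(R_m(\pi)/m)_{m\le4}$ & $R_4(\pi)$ & $R_4(\pi^b)$ & $2R_2(\pi)$\\
\midrule
$(1,\frac34,0,\frac12)$ & $(1,\frac78,\frac7{12},\frac9{16})$ & $9/4$ & $2$ & $7/2$\\
$(1,0,\frac14,0)$ & $(1,\frac12,\frac5{12},\frac5{16})$ & $5/4$ & $5/2$ & $2$\\
\bottomrule
\end{tabular}
\end{center}

\noindent
\textbf{Relation to the earlier argument.} Step~1 of \citet{source} infers from Assumption~\ref{as:avg} that the online policy improves inside every batch. That assumption controls only averages starting at round $1$: in the first row above, the per-round regret rises inside the second batch. Their Step~2 orders expected counts and then applies Assumption~\ref{as:var}, which concerns individual histories. An order between expectations need not survive a nonlinear monotone map. The pathwise inequality \eqref{eq:order} replaces both steps.

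\section{Discussion and further directions}

The proof needs less than the theorem assumes. Assumption~\ref{as:avg} enters only through $R_2(\pi)<2R_1(\pi)$, and \eqref{eq:count} and \eqref{eq:prob} are applied only when $|h|\ge|h'|$. The induction uses nothing about batches except that the sets of observed rounds are nested, so it compares any two nested deterministic feedback schedules. For example, under the hypotheses of Theorem~\ref{thm:main}, $R_n(\pi^b)\le R_n(\pi^c)$ whenever $b$ divides $c$ and $c$ divides $n$.

Assumption~\ref{as:var} remains a strong hypothesis. By \eqref{eq:count}, it makes $g(h)$ a function of $N(h)$ alone. Thompson sampling and UCB respond to the observed reward values and in general do not have this property. A natural next question is which conditions give \eqref{eq:main} for such policies.

\end{document}
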